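\documentclass[]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}

\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\QQ{\mathbb{Q}}
\def\SO{\operatorname{SO}}
\def\SE{\operatorname{SE}}
\def\gw{\tilde g}
\def\Xw{\tilde X}
\def\Rw{\tilde R}
\def\Tw{\tilde T}
\def\N{\mathcal{N}}
\def\imu{_\mathrm{imu}}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\begin{document}

\title{\bf Ambiguity and Observability of Camera Motion \\ from Five and Six Generic Landmarks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many landmarks a calibrated camera must track for its trajectory to be observable, up to a similarity, no matter how it moves. Four suffice for generic motion, and analyses of vision-aided inertial navigation set the remaining motions aside through a sufficient excitation hypothesis. We show that for generic landmarks, noiseless images, and continuous motion with non-constant position, the answer is six. A generic cloud of five points has a non-similar twin, which up to scale and reflection is the cloud of circumcenters of its five tetrahedra. The two clouds produce identical images along a whole curve of viewpoints, with inequivalent camera trajectories. A generic cloud of six points admits no such ambiguity, whatever the competing cloud: The trajectory is always determined up to a similarity, and so is each landmark, unless the camera stays on a straight line through it.
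\end{abstract}

\section{Introduction}

We study the part of visual-inertial observability that rests on vision alone. Hernandez, Tsotsos and Soatto \cite{HTS} bound the set of trajectories that are indistinguishable from the measurements of a camera and of an inertial measurement unit (IMU) with drifting biases. Their first step reduces that set to a finite-dimensional one. They call a trajectory {\em sufficiently exciting} relative to a point cloud if the images determine both up to a similarity, and they state that any given trajectory with non-constant translation is sufficiently exciting relative to almost every cloud of four or more points \cite[App.~A.2]{HTS}.

In that statement the motion is chosen first and the scene second. A navigating platform meets them in the opposite order, since the scene is in place before the motion begins, and the motion may depend on it. {\em How many generic points does it take for every motion to be sufficiently exciting?} One exception has to be granted from the outset: A camera that heads straight for a landmark cannot measure the distance to it.

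{\em Our first result is that five generic points are not enough.} Each such cloud has an explicit twin, of a different shape, that yields the same images along a curve of viewpoints. The ambiguity is a physical one, with all points in front of both cameras, and it concerns the motion as well as the scene: One camera translates without rotating, while the other turns.

{\em Our second result is that six generic points are enough.} For continuous motion with non-constant position, the exception above is then the only one. The competing cloud is arbitrary, and may have coplanar or coincident points.

\subsection*{Related work}

For generic motion, four points in three calibrated views determine the reconstruction \cite{HN,NS}, and four features give local observability up to scale in continuous time \cite{Mar}. The exceptions are known as critical configurations. For uncalibrated cameras they have been classified for any number of views \cite{HK,Bra}. They include intersections of two quadrics, and any eight points lie on such an intersection, so that classification does not decide the question for clouds as small as ours. For calibrated cameras, Kahl and Hartley \cite{KH} characterize the two-view case and show that critical sets exist for more views as well. A complete catalog beyond two calibrated views is listed as open in \cite{KK}. We do not give that catalog, but we determine the sizes for which a generic cloud admits an ambiguous continuous motion.

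Viewpoints from which two given figures look alike were studied in the plane by Sturm and Cayley \cite{Cay}. Ottaviani and Thomas \cite{OT} describe them in space for projective cameras and {\em two generic} clouds. Here the cameras are calibrated and the second cloud is chosen by an adversary.

The figure of five circumcenters is Maxwell's reciprocal figure from graphic statics \cite{Max}; we are not aware of its having been connected to camera motion. Our proof for six points uses the classical fact that ambiguous resection requires a twisted cubic \cite{Buc}. The idea of studying a motion at the complex points where it degenerates is borrowed from the bond theory of linkages \cite{HSS}.

\subsection{Notation}

As in \cite{HTS}, a pose is $g=(R,T)\in\SE(3)$, acting by $gX=RX+T$. For $\sigma>0$ we write $\sigma(g)=(R,\sigma T)$ and $\sigma(X)=\sigma X$. The perspective projection is $\pi(x)=(x_1/x_3,\,x_2/x_3)$. A {\em cloud} is a tuple $X=(X_1,\dots,X_N)$ of points of $\RR^3$, and its {\em edges} are the vectors $X_i-X_j$ with $i\ne j$. A {\em trajectory} is a continuous map from an interval to $\SE(3)$.

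\subsection{Imaging model}

Two pairs $(g,X)$ and $(\gw,\Xw)$, each made of a camera trajectory and a cloud, are {\em indistinguishable} if all points have positive depth in the respective cameras and
\[
\pi\bigl(g^{-1}(t)X_i\bigr)=\pi\bigl(\gw^{-1}(t)\Xw_i\bigr)\qquad\text{for all $i$ and $t$.}
\]
Let $S=\Rw R^\top$ be the {\em relative rotation}, and let $\lambda_i>0$ be the ratio of the two depths of the $i$-th point. Equality of the images at a given time reads
\begin{equation}
\Xw_i-\Tw=\lambda_i\,S\,(X_i-T),\qquad i=1,\dots,N.
\label{eq-view}
\end{equation}
A {\em gauge transformation} is a pair of constants $\sigma>0$, $\bar g\in\SE(3)$. It produces the indistinguishable pair $\gw=\sigma(\bar g g)$, $\Xw_i=\sigma(\bar gX_i)$, for which $S$ is constant.

\begin{defn}[Universal Cloud]
A cloud $X$ is {\bf universal} if, whenever $(g,X)$ and $(\gw,\Xw)$ are indistinguishable and $T(t)$ is not constant, there is a gauge transformation such that $\gw(t)=\sigma(\bar g g(t))$ for all $t$, and $\Xw_i=\sigma(\bar gX_i)$ for each $i$ unless the whole path $T(\cdot)$ lies on a line through $X_i$.
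\end{defn}

\subsection{Inertial model}

When an IMU is present, $g$ denotes the pose of the body, and the camera pose is $g\,g_{cb}^{-1}$ for an unknown constant alignment $g_{cb}$. With $\dot R=R\widehat\omega$ and gravity $\gamma$, the noiseless model of \cite{HTS} is
\begin{equation}
\omega\imu=\omega+\omega_b,\qquad \alpha\imu=R^\top(\ddot T-\gamma)+\alpha_b,\qquad
\|\dot\alpha_b\|,\ \|\dot\omega_b\|,\ \|\ddot\omega_b\|\le\epsilon,
\label{eq-imu}
\end{equation}
with otherwise unknown biases. The sensitivity analysis there concerns competitors of the form
\begin{equation}
\gw(t)=\sigma\bigl(g_B\,g(t)\,g_A\bigr),\qquad \gw_{cb}=\sigma(g_{cb}\,g_A),
\label{eq-form}
\end{equation}
with $\sigma$, $g_A$, $g_B$ constant.

\section{Analysis of the model}

We state the results here and prove them in the appendix.

A count of parameters suggests that five points should be ample. Their image carries four numbers that do not depend on the orientation of the camera, ten minus six being also the number of conditions for it to be an image of a second cloud. A viewpoint has three degrees of freedom, so each ambiguous view should cost one of the eight shape parameters of $\Xw$. One particular choice of $\Xw$ defeats this count.

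Let $X_1,\dots,X_5$ have no four points coplanar. Up to scale there is one nonzero $c\in\RR^5$ with $\sum c_i=0$ and $\sum c_iX_i=0$, and none of its entries vanishes. The symmetric matrix
\[
J\doteq\sum_{i=1}^5c_i\,X_iX_i^\top
\]
is independent of the origin and invertible (Lemma \ref{lem-moment}). When its eigenvalues have distinct absolute values, we scale $c$ so that the one of middle absolute value is $1$, and we define the {\em twin} of $X$ by
\begin{equation}
\Xw_i\doteq-J^{-1}X_i.
\label{eq-twin}
\end{equation}
The twin is not similar to $X$, since $J$ is not a multiple of an orthogonal matrix.

\begin{claim}[Five Points and Their Twin]\label{claim-five}
Suppose that no four of $X_1,\dots,X_5$ are coplanar, that the eigenvalues of $J$ have distinct absolute values, and that no edge is orthogonal to an eigenvector of $J$. Then there are real-analytic trajectories $g$ and $\gw$ such that $(g,X)$ is indistinguishable from $(\gw,\Xw)$, where $\Xw$ is the twin \eqref{eq-twin}, and
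\[
R(t)\ \text{is constant},\qquad T(t)\ \text{and}\ \Rw(t)\ \text{are not}.
\]
The relative rotation $S(t)$ is a half-turn for every $t$.

The hypotheses hold outside a proper algebraic subset of $(\RR^3)^5$. Consequently, for each $N\le5$, the universal clouds of $N$ points are contained in a proper algebraic subset of $(\RR^3)^N$.
\end{claim}

The twin has an elementary description. Let $O_k$ and $r_k$ be the center and radius of the sphere through the four points other than $X_k$, and let $h=\sum c_i\|X_i\|^2$. The numbers $f_i=\|X_i-O_k\|^2-r_k^2$ vanish for $i\neq k$, so $c_kf_k=\sum c_if_i=h$. Expanding $\sum c_if_iX_i=hX_k$ gives
\[
O_k=\tfrac h2\,\Xw_k+\tfrac12J^{-1}\sum_i c_i\|X_i\|^2X_i .
\]
Unless the five points lie on a sphere, $h\ne0$, and {\em the twin is the cloud of the five circumcenters, up to a translation and a scaling of either sign.}

The ambiguous viewpoints also have a simple description. Place signed masses $c_i\lambda_i$ at the landmarks, chosen so that their central second moment is a reflection matrix. The camera is then at their center of mass.

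A sixth generic point rules out this competitor and every other one.

\begin{claim}[Six Points Are Universal]\label{claim-six}
There is a proper algebraic subset $\mathcal E\subset(\RR^3)^6$ with the following property. For every $X\in(\RR^3)^6\setminus\mathcal E$ and every $\Xw\in(\RR^3)^6$, at most $2^{24}$ rotations $S$ occur in solutions of \eqref{eq-view}. Every cloud that contains six points forming a tuple outside $\mathcal E$ is universal.
\end{claim}

The constant is a crude B\'ezout bound, and what matters is that it depends on neither cloud. It gives a version that needs no continuity. Among more than $2^{24}$ views, two must share the same $S$. If the centers are distinct and no two of them are collinear with a landmark, Lemma \ref{lem-two} then shows that the cloud is determined up to a similarity.

Finally, we return to the inertial model.

\begin{claim}[Indistinguishable Trajectories with an IMU]\label{claim-imu}
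If the cloud is universal and the center of the camera is not stationary, every competitor that produces the same images has the form \eqref{eq-form}. If the cloud is as in Claim \ref{claim-five}, then for every $\epsilon>0$ there is a motion with non-constant position, of a duration that depends on $\epsilon$, with a competitor that produces the same images and IMU readings, satisfies \eqref{eq-imu}, and is not of the form \eqref{eq-form}.
\end{claim}

\section{Validation on an explicit example}

The proof of Claim \ref{claim-five} finds ambiguous viewpoints far from the cloud, but the phenomenon is not confined there. For the following symmetric cloud an ambiguous path can be written in closed form. Take
\[
X_{1,2}=(\pm\tfrac12,0,1),\qquad X_{3,4}=(0,\pm1,-1),\qquad X_5=0 .
\]
Then $c=\frac12(1,1,1,1,-4)$ and $J=\operatorname{diag}(\frac14,1,2)$, so
\[
\Xw_{1,2}=(\mp2,0,-\tfrac12),\qquad \Xw_{3,4}=(0,\mp1,\tfrac12),\qquad \Xw_5=0 .
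\]
One edge has been stretched fourfold, while another has kept its length. For $|\theta|<\pi/2$, put $C=\cos\theta$, $D=\sin\theta$, and
\begin{gather*}
T=\frac{1+5C}{2+7C}\begin{bmatrix}-D\\0\\2+C\end{bmatrix},\qquad
\Tw=\frac{4+17C}{4+14C}\begin{bmatrix}-2D\\0\\1+2C\end{bmatrix},\qquad
S=\begin{bmatrix}-C&0&-D\\0&-1&0\\-D&0&C\end{bmatrix},\\[4pt]
\lambda_{1,2}=\frac{4+8C\pm2D}{2+C\pm2D},\qquad \lambda_3=\lambda_4=1,\qquad \lambda_5=\frac{4+17C}{2+10C}.
\end{gather*}
Substitution, using $C^2+D^2=1$, verifies \eqref{eq-view}. All the $\lambda_i$ are positive and the third coordinate of $T$ exceeds $1$, so a camera that looks straight down has all five points in front of it. That camera follows an arch from $X_1$ to $X_2$ through $(0,0,2)$ without rotating. The twin camera records the same images while turning through $180$ degrees.

\section{Discussion}

We have shown that the number of generic landmarks needed to observe a camera trajectory depends on the order in which scene and motion are chosen. It is six if the motion may depend on the scene. For vision-aided inertial navigation, six generic tracks justify the reduction to \eqref{eq-form} as soon as the center of the camera moves, whereas five do not.

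Our results concern noiseless images and generic clouds. We have not described the exceptional set $\mathcal E$, nor decided whether some special cloud of five points is universal. We also do not claim that the twin is the only competitor of a generic cloud of five points.

\appendix
\section{Proofs}

\subsection{Definitions}

We abbreviate $Y_i=\Xw_i$, $a=T$ and $b=\Tw$, so that \eqref{eq-view} becomes
\begin{equation}
Y_i-b=\lambda_iS(X_i-a).
\label{eq-ab}
\end{equation}
The clouds $X$ and $Y$ are always real, but the other unknowns will be allowed to be complex. For $u,w\in\CC^3$ we write $u\cdot w=u^\top w$ and $u^2=u\cdot u$, and we call $u$ {\em isotropic} if $u^2=0$. Every two-dimensional subspace contains a non-isotropic vector. A complex matrix is {\em orthogonal} if $M^\top M=I$. An orthogonal $M\neq I$ that fixes a two-dimensional subspace pointwise is a reflection $I-2uu^\top$ with $u^2=1$, and has determinant $-1$. This follows by writing $M$ as $I$ plus a matrix of rank one and expanding $M^\top M=I$.

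In the proofs, a cloud is {\em generic} if its coordinates are algebraically independent over $\QQ$. Almost every cloud is generic, and a generic cloud has no four points coplanar. A {\em number of parameters} always means a transcendence degree over $\QQ$. A {\em place} of an irreducible complex curve is a point of its smooth projective model. A rational function with no pole at any place is constant.

Put $d_{ij}=(X_i-X_j)^2$, $e_{ij}=(Y_i-Y_j)^2$ and $\mu_{ij}=\lambda_i(X_i-a)^2-\lambda_j(X_j-a)^2$. Squaring the difference of two instances of \eqref{eq-ab} gives
\begin{equation}
e_{ij}-d_{ij}\lambda_i\lambda_j=(\lambda_i-\lambda_j)\,\mu_{ij},\qquad \mu_{ij}+\mu_{jk}=\mu_{ik}.
\label{eq-star}
\end{equation}
Dividing by $-\lambda_i\lambda_j$ exchanges the roles of the two clouds:
\begin{equation}
d_{ij}-e_{ij}\lambda_i^{-1}\lambda_j^{-1}=(\lambda_i^{-1}-\lambda_j^{-1})\,\mu_{ij}.
\label{eq-dual}
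\end{equation}
Taking linear combinations of \eqref{eq-ab} gives
\begin{equation}
\sum m_iY_i=S\sum m_i\lambda_iX_i\qquad\text{whenever}\quad \sum m_i=\sum m_i\lambda_i=0.
\label{eq-lin}
\end{equation}

\subsection{Preliminary claims}

\begin{lemma}[Two views with the same relative rotation]\label{lem-two}
Suppose that $X$ is not coplanar and that $(S,a,b,\lambda)$ and $(S,a',b',\lambda')$ are real solutions of \eqref{eq-ab} with positive $\lambda_i,\lambda_i'$ and $a\neq a'$. Then there is $\sigma>0$ such that $b'-b=\sigma S(a'-a)$, and $\lambda_i=\lambda_i'=\sigma$ for every $X_i$ off the line $aa'$.
\end{lemma}
\begin{proof}
For every $i$ we have $S^\top(b'-b)=(\lambda_i-\lambda_i')(X_i-a)+\lambda_i'(a'-a)$. Two of the vectors $X_i-a$ are independent modulo $a'-a$, so the left side is a multiple $\sigma(a'-a)$. Now compare coefficients for each $X_i$ off the line.
\end{proof}

\begin{lemma}[Second moments]\label{lem-moment}
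Let $X_1,\dots,X_5$ have no four points coplanar. Then $J$ is invertible. Given $\lambda\in\RR^5$ with $\sum c_i\lambda_i\neq0$, define
\[
a=\frac{\sum c_i\lambda_iX_i}{\sum c_i\lambda_i},\qquad H=\sum c_i\lambda_i(X_i-a)(X_i-a)^\top .
\]
If $H=I-2nn^\top$ for a unit vector $n$, then \eqref{eq-ab} holds for $Y_i=-J^{-1}X_i$, the half-turn $S=-H$, and some $b$.
\end{lemma}
\begin{proof}
If $Ju=0$, then $(c_i\,u\cdot X_i)_i$ is an affine dependency of the $X_i$, hence a multiple of $c$. So $u\cdot X_i$ does not depend on $i$, and $u=0$.

The vectors of $\RR^5$ orthogonal to $c$ are the lists of values of affine functions on the cloud. Since $\sum c_i\lambda_i(X_i-a)=0$, there are a matrix $M$ and a vector $w$ with $\lambda_i(X_i-a)=MX_i+w$ for all $i$. Multiplying by $c_i(X_i-a)^\top$ and summing gives $H=MJ$. If $H^2=I$ and $S=-H$, it follows that $\lambda_iS(X_i-a)=-J^{-1}X_i+Sw$.
\end{proof}

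\begin{lemma}[Resection from five generic points]\label{lem-res}
Let $X_1,\dots,X_5$ be generic, let $o,v\in\CC^3$, and let $M\in\CC^{3\times3}$ be orthogonal or skew-symmetric. If
\[
\bigl(M(X_k-o)+v\bigr)\times(X_k-o)=0\qquad\text{for all $k$},
\]
then $M$ is a scalar matrix and $v=0$.
\end{lemma}
\begin{proof}
For each $k$, either $X_k=o$ or $(\nu_kI-M)(X_k-o)=v$ for some $\nu_k\in\CC$. The triple $(M,o,v)$ involves at most $9$ parameters. Each $X_k$ adds at most one, unless $\nu_k$ is an eigenvalue whose eigenspace has dimension at least two. Indeed, if $\nu_k$ is not an eigenvalue it determines $X_k$. If its eigenspace is one-dimensional, then $\nu_k$ is algebraic over $\QQ(M)$ and confines $X_k$ to a line.

Since $9+5<15$, some $\nu_k$ has an eigenspace of dimension at least two. That space contains a non-isotropic vector, so $\nu_k=0$ in the skew case and $\nu_k=\pm1$ in the orthogonal case. A skew matrix of rank at most one is zero. In the orthogonal case we may change the signs of $M$ and $v$ so that $\nu_k=1$. If then $M\ne I$, we have $M=I-2uu^\top$, and the equations become
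\[
(\nu_j-1)(X_j-o)+2\bigl(u\cdot(X_j-o)\bigr)u=v .
\]
Taking $j=k$ shows that $v\in\CC u$. The points with $\nu_j=1$ thus lie on one plane normal to $u$, and the others on the line $o+\CC u$. There must be three on the plane and two on the line, so two edges are orthogonal, contrary to genericity.

Hence $M$ is scalar. Then $v\times(X_k-o)=0$ for all $k$, and $v=0$.
\end{proof}

\begin{lemma}[Poles of the depth ratios]\label{lem-poles}
Let the $X_i$ be distinct and not all coplanar. Let $\lambda_i\not\equiv0$ and $\mu_{ij}$ be rational functions on an irreducible curve that satisfy \eqref{eq-star}. At any place:
\begin{enumerate}
\item[(a)] At most one $\lambda_i$ has a pole. If $\lambda_i$ does, then all the $\mu_{jk}$ are finite, and $\mu_{ij}$ takes the value of $-d_{ij}\lambda_j$ for $j\ne i$.
\item[(b)] If the largest order of a pole of the $\mu_{ij}$ is $r\ge1$, then all the $\lambda_i$ are finite and all their differences vanish to order at least $r$.
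\item[(c)] If the $Y_i$ are also distinct and not all coplanar, at most one $\lambda_i$ vanishes.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $|f|=2^{-\operatorname{ord}f}$ at the place. Label the points so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$, and suppose that $|\lambda_2|>1$. By \eqref{eq-star}, $|\mu_{12}|\ge|\lambda_2|$. If $|\lambda_k|<|\lambda_2|$ for some $k$, then
\[
|\mu_{ik}|\le\max\bigl(|\lambda_i|^{-1},|\lambda_k|\bigr)<|\lambda_2|\qquad (i=1,2),
\]
which contradicts $\mu_{12}=\mu_{1k}-\mu_{2k}$. So every $\lambda_i$ has a pole.

Let $f_{ij}$ be the right side of \eqref{eq-dual}. The matrix with entries $f_{1i}+f_{1j}-f_{ij}$ equals $xy^\top+yx^\top$, where $x_i=\lambda_i^{-1}-\lambda_1^{-1}$ and $y_i=\mu_{i1}$, so it has rank at most two. By \eqref{eq-dual} its value at the place is twice the Gram matrix of the $X_i-X_1$, which has rank three. This contradiction proves the first assertion. The second follows by solving \eqref{eq-star} for $\mu_{ij}$.

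(b) The $\lambda_i$ are finite by (a). Whenever $\mu_{ij}$ has a pole of order $r$, \eqref{eq-star} makes $\lambda_i-\lambda_j$ vanish to that order. Fix one such pair. For any other $k$, one of $\mu_{ik}$ and $\mu_{kj}$ also has a pole of order $r$, and the assertion follows.

(c) Apply (a) to \eqref{eq-dual}.
\end{proof}

\subsection{Indistinguishable trajectories from five points}

\begin{proof}[Proof of Claim \ref{claim-five}]
Choose Cartesian coordinates with $X_5=0$ and $J=\operatorname{diag}(j_1,1,j_3)$, where $|j_1|<1<|j_3|$. For a sign $\kappa=\pm1$ and unknowns $\rho\in\RR$ and $v\in\RR^3$, put
\[
\lambda_i=\rho+\tau\,v^\top J^{-1}X_i\quad(i\le4),\qquad \lambda_5=\rho+\kappa\tau^2/c_5 .
\]
Then $\sum c_i\lambda_i=\kappa\tau^2$ and $\sum c_i\lambda_iX_i=\tau v$. For $\tau\ne0$ we get $a=\kappa v/\tau$, and the condition of Lemma \ref{lem-moment} is
\begin{equation}
\rho J-\kappa vv^\top+\tau\sum_i c_i\,(v^\top J^{-1}X_i)\,X_iX_i^\top=I-2nn^\top .
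\label{eq-ift}
\end{equation}
These are six equations for $(\rho,v,n)\in\RR\times\RR^3\times\mathbb S^2$, and they remain meaningful at $\tau=0$.

\medskip\noindent{\em A solution at $\tau=0$.} Take $\rho=1$ and $n=(n_1,0,n_3)$. The second row and column of $J-I+2nn^\top$ vanish, and the remaining block has determinant
\[
n_1^2\,(j_1+1)(j_3-1)+n_3^2\,(j_1-1)(j_3+1).
\]
The product of the two coefficients is $(j_1^2-1)(j_3^2-1)<0$, so the determinant vanishes for a unit vector with $n_1n_3\neq0$. The matrix then has rank one, and equals $\kappa vv^\top$ for a sign $\kappa$ and a real $v\neq0$ with $v_2=0$. The vectors $v$ and $n$ are independent, because $J-I=\kappa vv^\top-2nn^\top$ has rank two. Also $v\cdot n\neq0$, since otherwise $Jn=-n$.

\medskip\noindent{\em Continuation.} A vector $(\dot\rho,\dot v,\dot n)$ in the kernel of the linearization satisfies $\dot n\cdot n=0$ and
\[
\dot\rho\;x^\top Jx-2\kappa\,(v\cdot x)(\dot v\cdot x)+4\,(n\cdot x)(\dot n\cdot x)=0\qquad\text{for all $x$.}
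\]
Taking $x=(0,1,0)$ gives $\dot\rho=0$. The linear form $v\cdot x$ then divides $(n\cdot x)(\dot n\cdot x)$, so $\dot n$ is a multiple of $v$. As $v\cdot n\ne0$, we get $\dot n=0$, and then $\dot v=0$. The implicit function theorem yields an analytic solution $\rho(\tau),v(\tau),n(\tau)$ of \eqref{eq-ift} near $\tau=0$.

Lemma \ref{lem-moment} now provides an analytic family of solutions of \eqref{eq-ab} for $0<\tau<\tau_0$, in which $S$ is a half-turn. As $\tau\to0$, the $\lambda_i$ tend to $1$ and $a$ goes to infinity in the direction $\kappa v(0)$. Let $R$ be a constant rotation that points the optical axis along $-\kappa v(0)$, and set $g=(R,a)$ and $\gw=(SR,b)$. For small $\tau_0$ all depths are positive, and the two pairs are indistinguishable.

\medskip\noindent{\em The twin camera rotates.} Suppose that $S$ is constant, and fix $\tau$. As $\tau'\to0$, the direction of the line $a(\tau)a(\tau')$ tends to that of $v(0)$. This vector is orthogonal to an eigenvector of $J$, so it is parallel to no edge. For small $\tau'$ the line therefore contains at most one landmark. By Lemma \ref{lem-two}, $Y_i-b=\sigma S(X_i-a)$ for four points, whence $-J^{-1}=\sigma S$. This contradicts $|j_1|<|j_3|$.

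\medskip\noindent{\em The hypotheses are generic.} Rescale $c$ so that its entries are the signed volumes of the five tetrahedra, which are polynomials in $X$. The hypotheses hold if $\prod c_i\ne0$ and $\det[E,J^2E,J^4E]\ne0$ for every edge $E$. To see that the latter polynomials are not identically zero, let $X_1,X_2,X_3$ be the standard basis, $X_4=(1,2,3)$, $X_5=0$ and $E=X_1-X_5$. With $c$ scaled to $(1,2,3,-1,-5)$ one finds $J^2E=(13,22,30)$ and $J^4E=(1553,2874,4008)$, and the determinant is $1956$. Relabeling the points covers the other edges.

Finally, outside a proper algebraic subset, a cloud of fewer than five points extends to one that satisfies the hypotheses. The same two trajectories show that it is not universal.
\end{proof}

\subsection{Indistinguishable trajectories from six points}

Fix a generic cloud $X$ of six points and an arbitrary real cloud $Y$. Let $Z$ be the set of complex solutions $(S,a,b,\lambda)$ of \eqref{eq-ab} with $S^\top S=I$, $\det S=1$ and all $\lambda_i\neq0$.

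\begin{lemma}\label{lem-main}
The rotation $S$ is constant on every irreducible curve $\Gamma\subset Z$.
\end{lemma}

The idea is that where $\lambda_1$ vanishes, the other five points of $X$ are resected against the rays from $Y_1$. This can happen in only one way, which forces $\lambda_1$ to have degree one. Functions of degree one then carry too few parameters to describe a generic cloud.

\begin{proof}
Suppose that $S$ is not constant on $\Gamma$.

\medskip\noindent{\bf Step 1: At some place, $a$ has a pole with isotropic leading coefficient.}
Suppose not, and consider any place. Five of the $\lambda_i$ are finite there, by Lemma \ref{lem-poles}(a). For two of these indices,
\[
S^\top(Y_i-Y_j)=\lambda_iX_i-\lambda_jX_j-(\lambda_i-\lambda_j)\,a .
\]
If this vector had a pole, its leading coefficient would be proportional to that of $a$, and its square $e_{ij}$ would have a pole too. So it is finite. The five points $Y_i$ are not collinear, since \eqref{eq-ab} would then make the corresponding $X_i$ coplanar. Thus $S^\top$ is finite on two independent real vectors, hence on their cross product. So $S$ has no poles and is constant, a contradiction.

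\medskip\noindent{\bf Step 2: The $Y_i$ are distinct and not all coplanar.}
If $Y_i=Y_j$, then $a$ stays on the line $X_iX_j$. Its direction is real, contrary to Step 1.

Suppose that the $Y_i$ lie on a plane. The point $b$ never lies on that plane, as $X$ is not coplanar. By Step 1, $a$ is not constant. Given a point of $\Gamma$, choose a second one with $a'\neq a$. There is an invertible linear map that takes $Y_i-b'$ to $Y_i-b$ for all $i$. By \eqref{eq-ab}, there is then an invertible $M$ with $M(X_i-a')=\nu_i(X_i-a)$, where $\nu_i=\lambda_i/\lambda_i'$. Equivalently,
\[
(\nu_iI-M)(X_i-a)=v,\qquad v\doteq M(a-a')\neq0 .
\]

We claim that $v,Mv,M^2v$ are independent. Otherwise there is a left eigenvector $\ell$, with $\ell M=\nu\ell$ and $\ell v=0$, and so $(\nu_i-\nu)\,\ell(X_i-a)=0$ for all $i$. At most three points lie on a plane, so at least three have $\nu_i=\nu$. The matrix $\nu I-M$ annihilates the edges between these points and has $v$ in its range. Hence there are exactly three of them, and the range is $\CC v$. The other three points then lie on the line $a+\CC v$, which is impossible.

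It follows that no $\nu_i$ is an eigenvalue, since $v$ lies in no proper invariant subspace, and that $\nu\mapsto a+(\nu I-M)^{-1}v$ parametrizes a twisted cubic. This cubic contains all the $X_i$, and contains $a$ at $\nu=\infty$. Exactly one twisted cubic passes through six points of which no four are coplanar \cite[Thm.~1.18]{Har}. So $a$ stays on that cubic, which by Step 1 has an isotropic point at infinity.

Parametrize the cubic by four cubic polynomials, with that point at the parameter value $\infty$. The leading coefficients involve one parameter up to scale, and the other coefficients twelve. The positions of the six points involve four more, up to affine reparametrization. The total is $17<18$, contrary to genericity.

\medskip\noindent{\bf Step 3: At least three of the $\lambda_i$ are non-constant.}
If four are constant, apply \eqref{eq-lin} with $m$ supported on those four indices. The admissible $m$ form a space of dimension at least two, on which $m\mapsto\sum m_i\lambda_iX_i$ is injective. Any two values of $S$ therefore agree on a two-dimensional subspace. Having the same determinant, they are equal, a contradiction.

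Let $\N$ be the set of indices with $\lambda_i$ non-constant, and label the points so that $1\in\N$. Let $\Lambda\subset\CC^6$ be the Zariski closure of $\lambda(\Gamma)$, an irreducible curve. By Lemma \ref{lem-poles}(a), $\lambda_1\not\equiv\lambda_j$ for $j\neq1$. So \eqref{eq-star} expresses the $\mu_{1j}$, and hence all the $\mu_{ij}$, as rational functions on $\Lambda$. From now on, places are those of $\Lambda$, and all parts of Lemma \ref{lem-poles} apply.

\medskip\noindent{\bf Step 4: $\Lambda\ne-\Lambda$.}
Otherwise a general point of $\Gamma$, with data $(S,\lambda)$, has a companion with data $(S',-\lambda)$. By \eqref{eq-lin}, $S^\top$ and $-S'^\top$ agree on all vectors $\sum m_iY_i$ with $\sum m_i=\sum m_i\lambda_i=0$. Their determinants differ, so these vectors do not span $\CC^3$. As $Y$ is not coplanar, this means that $\lambda_i$ is an affine function of $Y_i$.

Let $K_X,K_Y\subset\CC^6$ be the two-dimensional spaces of affine dependencies of the clouds. Every $m\in K_Y$ now satisfies $\sum m_i\lambda_i=0$, and \eqref{eq-lin} gives $\operatorname{diag}(\lambda)K_Y=K_X$. For two general points $\lambda,\lambda'$ of $\Lambda$, the matrix $\Delta=\operatorname{diag}(\lambda_i/\lambda_i')$ thus preserves $K_X$, and has an eigenvector there, with eigenvalue $\nu$ say.

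Nonzero vectors of $K_X$ have at least five nonzero entries, so five diagonal entries of $\Delta$ equal $\nu$. The vectors of $(\Delta-\nu I)K_X\subset K_X$ then have at most one nonzero entry, so they vanish. No coordinate is identically zero on $K_X$, so $\Delta=\nu I$. All the ratios $\lambda_i/\lambda_j$ are therefore constant, which contradicts Lemma \ref{lem-poles}(a) at a pole of $\lambda_1$.

\medskip\noindent{\bf Step 5: Each $\lambda_i$ with $i\in\N$ has degree one on $\Lambda$.}
We treat $i=1$, using the coordinates $\lambda_1$ and $x_k=1/\lambda_k$ for $k=2,\dots,6$. By Lemma \ref{lem-poles}(c), the $x_k$ are finite at any zero of $\lambda_1$. From \eqref{eq-star} and \eqref{eq-dual}, the curve satisfies
\[
G_{jk}\doteq d_{jk}-e_{jk}x_jx_k-(x_j-x_k)(\mu_{1k}-\mu_{1j})=0,\qquad\text{where}\quad
\mu_{1k}=\frac{d_{1k}\lambda_1-e_{1k}x_k}{1-\lambda_1x_k}.
\]
The $G_{jk}$ are even functions of $(\lambda_1,x)$ and are regular where $\lambda_1=0$. With $U_k=Y_k-Y_1\ne0$, the law of cosines gives
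\[
G_{jk}(0,x)=d_{jk}-(x_jU_j-x_kU_k)^2 .
\]
If $G(0,x)=0$, the points $x_kU_k$ have the same squared distances as $X_2,\dots,X_6$, whose Gram matrix has rank three. Hence $x_kU_k=Q(X_k-o)$ for an orthogonal $Q$ and some $o\in\CC^3$.

Such a solution is unique up to sign. Given a second one, $(x',Q',o')$, apply Lemma \ref{lem-res} to $X_2,\dots,X_6$ with $M=Q^\top Q'$ and $v=M(o-o')$. It gives $Q'=\pm Q$ and $o'=o$, so $x'=\pm x$.

Moreover, $\partial G/\partial x$ has rank five there. If $\dot x$ is in its kernel, the vectors $w_k=\dot x_kQ^\top U_k$ satisfy $(w_j-w_k)\cdot(X_j-X_k)=0$ for all $j,k\ge2$. They thus form an infinitesimal rigid motion, $w_k=M(X_k-o)+v$ with $M$ skew. Both $w_k$ and $X_k-o$ are multiples of $Q^\top U_k$, so Lemma \ref{lem-res} gives $w_k=0$, and $\dot x=0$.

By the implicit function theorem, near each of its points with $\lambda_1=0$ the curve is a single smooth graph over $\lambda_1$. So $\lambda_1$ has at most two zeros, both simple, at points $(0,x)$ and $(0,-x)$. If both occurred, the two graphs would be opposite to each other because $G$ is even, and we would have $\Lambda=-\Lambda$. By Step 4 there is exactly one zero.

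\medskip
The curve $\Lambda$ is therefore rational, and each $\lambda_i$ with $i\in\N$ is a M\"obius function of a coordinate $z$. Let $r$ be the sum, over all places, of the largest order of a pole of the $\mu_{ij}$. A difference $\lambda_1-\lambda_j$ has at most two zeros, so $r\le2$ by Lemma \ref{lem-poles}(b). We exclude the three values in turn.

\medskip\noindent{\bf Step 6: $r\ne0$.}
Suppose that the $\mu_{ij}$ are constant. If $|\N|\le4$, label the points so that $1,2,3\in\N$ and $5,6\notin\N$. At the pole of $\lambda_i$, Lemma \ref{lem-poles}(a) gives $\mu_{56}=\lambda_5d_{i5}-\lambda_6d_{i6}$ for $i=1,2,3$. The matrix with rows $(1,d_{i5},d_{i6})$ is thus singular. But its determinant is a nonzero polynomial in $X$, as one sees by taking $X_5=X_1$, $X_6=X_2$ and $X_1X_2X_3$ equilateral.

If $|\N|\ge5$, then for distinct $i,j\in\N$ equation \eqref{eq-star} says that $\lambda_j$ is the image of $\lambda_i$ under the M\"obius map with matrix
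\[
M_{ij}=\begin{bmatrix}\mu_{ij}&-e_{ij}\\-d_{ij}&\mu_{ij}\end{bmatrix}.
\]
The product $M_{jk}M_{ij}$ is proportional to $M_{ik}$, so its diagonal entries agree. That is, $e_{jk}d_{ij}=d_{jk}e_{ij}$. Hence $e_{ij}/d_{ij}$ is the same for all pairs in $\N$, and $Y_i=\sigma QX_i+w$ for $i\in\N$, with $\sigma>0$ and $Q$ orthogonal. Lemma \ref{lem-res}, with $M=S^\top Q$ and $o=a$, gives $S=\pm Q$. So $S$ is constant, a contradiction.

\medskip
For $r\geq1$, place a pole of the $\mu_{ij}$ at $z=\infty$. By Lemma \ref{lem-poles}(b,c), the $\lambda_i$ share a finite nonzero value there. We divide the $\lambda_i$ and $\mu_{ij}$ by this value and the $e_{ij}$ by its square, which preserves \eqref{eq-star} and the $d_{ij}$. Then $\lambda_j=1$ for $j\notin\N$, and
\[
\lambda_i=B_i/A_i,\qquad A_i=z-p_i,\qquad B_i=z-q_i\qquad(i\in\N).
\]
The $p_i$ are distinct, the $q_i$ are distinct, and $p_i\neq q_i$. For $i,j\in\N$, \eqref{eq-star} becomes
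\begin{equation}
e_{ij}A_iA_j-d_{ij}B_iB_j=(B_iA_j-B_jA_i)\,\mu_{ij}.
\label{eq-poly}
\end{equation}
Affine changes of $z$ are still allowed. The squared distances of six generic points involve $18-6=12$ parameters. In each remaining case we show that they involve at most $11$.

\medskip\noindent{\bf Step 7: $r\ne1$.}
If $r=1$, the $\mu_{ij}$ are polynomials of degree at most one. Regard \eqref{eq-poly} as a linear equation for $(e_{ij},d_{ij},\mu_{ij})$. A solution with $d_{ij}=0$ is trivial, because $B_iA_j-B_jA_i$ vanishes at neither $p_i$ nor $p_j$, so $\mu_{ij}$ vanishes at both. With $\Pi_i=A_iB_i$, the identity
\[
(B_i-B_j)^2A_iA_j-(A_i-A_j)^2B_iB_j=(B_iA_j-B_jA_i)(\Pi_i-\Pi_j)
\]
supplies a nontrivial solution. Therefore
\begin{equation}
\mu_{ij}=\frac{d_{ij}}{(p_i-p_j)^2}\,(\Pi_i-\Pi_j).
\label{eq-mu}
\end{equation}

If three of the monic quadratics $\Pi_i$ were affinely independent, the relation $\mu_{ij}+\mu_{jk}=\mu_{ik}$ would make the three scalar factors in \eqref{eq-mu} equal. The triangle $X_iX_jX_k$ would then have a Gram matrix of rank one, which is impossible. So the $\Pi_i$ lie on a line $\Pi_1+\CC W$, where $W\neq0$ has degree at most one. They have no common root, since $|\N|\ge3$ while a number can be at most one $p_i$ and one $q_i$. After an affine change of $z$, we have either $W=z$ and $q_i=1/p_i$, or $W=1$ and $q_i=-p_i$. In both cases $\mu_{ij}=(u_i-u_j)W$ for constants $u_i$ with $u_1=0$.

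By \eqref{eq-mu}, the $2|\N|-1$ numbers $p_i,u_i$ determine $d_{ij}$ for $i,j\in\N$, except when $\Pi_i=\Pi_j$. In that event $p_j=q_i$ and $u_j=u_i$. Such pairs are disjoint, and for each we may drop two parameters and add $d_{ij}$, so the count does not increase.

For $j\notin\N$, the two coefficients of $\mu_{1j}$ determine $\mu_{ij}$ for all $i\in\N$, and hence $d_{ij}=-\mu_{ij}(p_i)$, by Lemma \ref{lem-poles}(a). The distances between points outside $\N$ are algebraic over the others, by trilateration from three points of $\N$. The total is at most $2|\N|-1+2(6-|\N|)=11$.

\medskip\noindent{\bf Step 8: $r\ne2$.}
If $r=2$, all six indices are in $\N$, since $\lambda_1-1$ has only one zero. Either the $\lambda_i$ share a value $\alpha$ at a finite point $z_0$, so that $z_0-q_i=\alpha(z_0-p_i)$, or their differences vanish twice at infinity, so that $q_i-p_i$ is independent of $i$. In both cases $q_i=\phi(p_i)$ for a map $\phi(z)=\alpha z+\beta$ with $\alpha\neq0$. Then $B_iA_j-B_jA_i=(p_i-p_j)(z-\phi(z))$. By \eqref{eq-poly}, the polynomials
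\begin{equation}
P_{ij}\doteq\frac{e_{ij}A_iA_j-d_{ij}B_iB_j}{p_i-p_j}\qquad\text{satisfy}\qquad P_{ij}+P_{jk}=P_{ik}.
\label{eq-add}
\end{equation}

{\em Suppose that $\alpha=-1$.} Normalize $z$ so that $\beta=0$ and $p_1=1$. No $p_i$ is zero, since $q_i\ne p_i$, and
\[
(p_i-p_j)P_{ij}=(e_{ij}-d_{ij})(z^2+p_ip_j)-(e_{ij}+d_{ij})(p_i+p_j)\,z .
\]
By \eqref{eq-add}, the coefficients of $z^2$ and $z$ in $P_{ij}$ have the form $u_i-u_j$ and $w_i-w_j$, with $u_1=w_1=0$. The constant coefficient is $p_ip_j(u_i-u_j)$. Its additivity on the triple $1,2,j$ determines $u_j$ from $u_2$ and the $p_i$, because $u_j$ enters with the factor $p_j(p_1-p_2)\ne0$. So the eleven numbers $p_2,\dots,p_6,w_2,\dots,w_6,u_2$ determine $e_{ij}\pm d_{ij}$, except when $p_j=-p_i$. In that event $w_j=w_i$, and as before we trade two parameters for $d_{ij}$.

{\em Suppose that $\alpha\neq-1$.} Normalize $z$ so that $p_1=0$ and $p_2=1$. Then \eqref{eq-add} is a homogeneous linear system for the $d_{ij}$ and $e_{ij}$, whose coefficients involve the six numbers $p_3,\dots,p_6,\alpha,\beta$. It suffices to show that a solution with $d_{12}=e_{12}=d_{13}=e_{13}=0$ is zero, for then at most $6+4$ parameters are involved.

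For such a solution and $i\geq4$, we have $P_{i1}=P_{i2}=P_{i3}\doteq P$. Let $P_\infty$ be the coefficient of $z^2$ in $P$. Every $P$ in the span of $A_iA_j$ and $B_iB_j$ satisfies
\[
P(p_i)\,(q_i-s)-P(q_i)\,\bigl(p_i-\phi(s)\bigr)-(p_i-q_i)\,P_\infty\,(q_i-s)\bigl(p_i-\phi(s)\bigr)=0\qquad\text{at } s=p_j,
\]
as one checks on the two generators. Here the left side is a polynomial of degree at most two in $s$ with the three roots $p_1,p_2,p_3$, so it vanishes identically. Its leading coefficient gives $P_\infty=0$. Since $\alpha\ne-1$, the map $\phi$ exchanges no two distinct points, so $\phi(q_i)\neq p_i$. Hence $q_i-s$ and $p_i-\phi(s)$ are linearly independent, and $P(p_i)=P(q_i)=0$. Thus $P=0$, and all the $P_{ij}$ vanish. Again because $\phi$ exchanges no two points, $A_iA_j\ne B_iB_j$, so all the $d_{ij}$ and $e_{ij}$ vanish.

Every value of $r$ has been excluded, and the lemma follows.
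\end{proof}

\begin{proof}[Proof of Claim \ref{claim-six}]
First let $X$ be generic. A non-constant regular function on an irreducible variety is non-constant on some irreducible curve in it. By Lemma \ref{lem-main}, $S$ is therefore constant on each irreducible component of $Z$. In the unknowns $(S,a,S^\top b,\lambda)$, the conditions $S^\top S=I$ and \eqref{eq-ab} amount to $6+18$ equations of degree two. By B\'ezout's inequality \cite{Hei}, the zero set of $24$ such equations has at most $2^{24}$ irreducible components. The set $Z$ is Zariski open in that zero set, so at most $2^{24}$ rotations occur.

Now consider the set of all real $X$ for which some real $Y$ admits more than $2^{24}$ rotations. It is semialgebraic, by the Tarski--Seidenberg theorem. It contains no generic cloud, so it has empty interior, and it lies in a proper algebraic subset. Let $\mathcal E$ be the union of that subset with the clouds that have four coplanar points.

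Finally, let a cloud contain $(X_1,\dots,X_6)\notin\mathcal E$, and consider indistinguishable pairs with $T$ non-constant. The relative rotation $S(t)$ is continuous and takes finitely many values, so it is constant. For any two times with $T(t)\neq T(t')$, Lemma \ref{lem-two} gives
\[
\Tw(t')-\Tw(t)=\sigma S\bigl(T(t')-T(t)\bigr),
\]
where $\sigma$ is the common value of at least four of $\lambda_1,\dots,\lambda_6$, both at $t$ and at $t'$. Thus $\sigma$ is determined by either time alone. Two times with the same position can be compared with a third, so $\sigma$ and the vector $\Tw-\sigma ST\doteq\sigma\bar T$ are constant. With $\bar g=(S,\bar T)$ we obtain $\gw=\sigma(\bar gg)$.

If the path does not lie on a line through $X_i$, then $X_i$ is off some line $T(t)T(t')$. Lemma \ref{lem-two} gives $\lambda_i(t)=\sigma$, and so $\Xw_i=\sigma(\bar gX_i)$.
\end{proof}

\subsection{Indistinguishable trajectories with an IMU}

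\begin{proof}[Proof of Claim \ref{claim-imu}]
For a universal cloud, the camera trajectories satisfy $\gw\,\gw_{cb}^{-1}=\sigma(g_B\,g\,g_{cb}^{-1})$ for some constant $\sigma$ and $g_B$. Scaling is an automorphism of $\SE(3)$, so setting $g_A=g_{cb}^{-1}\sigma^{-1}(\gw_{cb})$, as in \cite{HTS}, gives \eqref{eq-form}.

For five points, take the trajectories of Claim \ref{claim-five} on a compact interval $[\tau_1,\tau_2]$ on which $T$ and $\Rw$ are not constant, and run them with $\tau=\tau_1+\delta t$. Let both alignments be the identity and let the true biases be zero. The competitor reproduces the IMU readings with the biases
\[
\tilde\omega_b=-\tilde\omega,\qquad \tilde\alpha_b=R^\top(\ddot T-\gamma)-\Rw^\top(\ddot{\Tw}-\gamma).
\]
The derivatives $\dot{\tilde\alpha}_b$, $\dot{\tilde\omega}_b$ and $\ddot{\tilde\omega}_b$ are uniformly $O(\delta)$, so \eqref{eq-imu} holds for small $\delta>0$. Since $R$ is constant and $\Rw$ is not, \eqref{eq-form} fails.
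\end{proof}

\end{document}
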